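# Tight Worst-Case Stretch of Robust Random Cut Trees on Finite Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

A robust random cut tree assigns two sample points a distance, namely the sum of the sides of the bounding box at their least common ancestor. We determine the worst-case expected stretch of this distance over $L_1$, up to absolute constants, as a joint function of the sample size $n$, the ambient dimension $d$, the affine dimension $r$ and the aspect ratio $\Delta$. In particular, for $n$ points in an $r$-dimensional affine subspace the expected stretch is $O(r\sqrt{\log n}\,\log(1+\Delta))$, whatever the ambient dimension. Earlier bounds had $d$ or $r^2\log r$ in place of $r\sqrt{\log n}$. The algorithm is unchanged. We also give upper bounds for data near an affine subspace and for data of small doubling dimension inside one.

## 1. Introduction

How far does a random cut tree distort the sample it is built on? Throughout, $S\subset\mathbb R^d$ is a finite set of distinct points and $\|\cdot\|$ is the $L_1$ norm. We write $P(S)$ for the sum of the side lengths $\ell_i$ of the bounding box of $S$. All implied constants are absolute.

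**Definition 1 (Guha et al., 2016).** To build a tree $T$ on $S$, pick dimension $i$ with probability $\ell_i/P(S)$, cut that side at a uniform point, and recurse on both parts down to singletons. For $u\ne v$ in $S$, let $d_T(u,v)=P(S')$, where $S'$ is the set at their least common ancestor. The *expected stretch* is
$$\operatorname{str}(u,v)=\mathbb E\,d_T(u,v)/\|u-v\|.$$

We always have $d_T(u,v)\ge\|u-v\|$. Suppose that $P(S)\le\Delta\|u-v\|$. Theorem 1 of Guha et al. (2016), in the form proved in their supplement, gives $\operatorname{str}(u,v)=O(d\log(1+\Delta))$. For sets of affine dimension $r$, Guha (2026, Section 2.3) recently proved
$$\operatorname{str}(u,v)=O\Big(r^2\log(1+r)\,\log\big(1+\operatorname{diam}(S)/\|u-v\|\big)\Big).$$
These are the best earlier bounds we know for this distance. Neither uses the sample size, although the trees are normally built on small samples. We find the correct order in all four parameters.

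**Theorem 1.** *Let $n\ge2$, $1\le r\le d$ and $\Delta\ge1$. Put*
$$J=\ln(e+\Delta/r),\qquad \kappa=\min\Big\{d,\ r^{3/2},\ r\sqrt{\ln\big(e+\tfrac{n}{rJ}\big)}\Big\}.$$
*Consider all $S\subset\mathbb R^d$ with at most $n$ points and affine dimension at most $r$, and all distinct $u,v\in S$ with $P(S)\le\Delta\|u-v\|$. The supremum of $\operatorname{str}(u,v)$ is*
$$\Theta\Big(\min\big\{n,\ \kappa\ln(1+\Delta/\kappa)\big\}\Big).$$

The term $r^{3/2}$ matters only when $n$ is exponential in $r$. For samples of polynomial size, the dependence on $r$ is nearly linear. For example, if $n=r^3$ and $d=\Delta=r^2$, the worst-case stretch is $\Theta(r\log^{3/2}r)$, while both earlier bounds are at least of order $r^2\log r$.

The upper bound is never worse than either earlier bound, up to a constant. For the second comparison, use $\kappa\ge r$ and $P(S)\le r\operatorname{diam}(S)$ (Guha, 2026).

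The next theorem allows noise, and also replaces the sample size by a geometric quantity. A set has *doubling dimension* at most $\lambda$ if each of its balls can be covered by at most $2^\lambda$ of its balls of half the radius.

**Theorem 2.** *Let $|S|\le n$ and $P(S)\le\Delta\|u-v\|$, with $r$ and $\kappa$ as above.*

*(i) Suppose $S\subseteq F+B$, where $F$ is an $r$-dimensional affine subspace and $B$ is an axis-parallel box whose sides sum to $\eta$. Then*
$$\operatorname{str}(u,v)\le O\big(\kappa\ln(1+\Delta/\kappa)\big)+12\sqrt r\,\eta/\|u-v\|.$$

*(ii) Suppose $S$ has affine dimension at most $r$ and $L_1$ doubling dimension at most $\lambda$, where $\lambda\ge1$. Then, with $\kappa_\lambda=r\sqrt{\lambda\ln(er)}$,*
$$\operatorname{str}(u,v)=O\big(\kappa_\lambda\ln(1+\Delta/\kappa_\lambda)\big).$$

Guha (2026) has an $r^2\log r$ bound in the noise model of (i), for $\eta$ at most a constant fraction of $\|u-v\|$. Part (i) has no such restriction. Finally, the aspect ratio disappears if we pass from means to medians.

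**Theorem 3.** *Let $S$ have at most $n$ points and affine dimension at most $r\le d$. Put $\kappa_0=\min\{d,\,r^{3/2},\,r\sqrt{\ln(e+n/r)}\}$. For all distinct $u,v\in S$ and $s>0$,*
$$\Pr\big[d_T(u,v)>s\|u-v\|\big]\le 40\kappa_0/s.$$
*In a forest of $\lceil24\ln n\rceil$ independent trees, with probability at least $1-1/n$, every pair has median tree distance between $\|u-v\|$ and $160\kappa_0\|u-v\|$.*

**Related work.** Other tree distributions achieve stretch $O(\log n)$ (Fakcharoenphol et al., 2004), also for dynamic Euclidean point sets (Goranci et al., 2025). Our results concern the specific tree of Definition 1, whose stretch also measures how many cuts are needed to separate a pair.

We borrow several ideas:

- Running the cuts in continuous time comes from the Mondrian process (Roy and Teh, 2008).
- Guha (2026) introduced Lewis's normalization into the study of these trees.
- Our dual certificates come from the randomized Kaczmarz method (Strohmer and Vershynin, 2009; Leventhal and Lewis, 2010).
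- The exponent $3/2$ in the lower bound is suggested by Kabluchko's (2021) count of the facets of the isotropic Poisson zero cell.
- The volume estimate in Lemma 3 is in the spirit of Ball and Pajor (1990).

The dependence on $n$ comes from pairing the certificates with an exponential moment bound for points that no cut has removed.

**Roadmap.** Section A derives Theorems 1 and 2(i) from three lemmas. Section B proves Theorems 2(ii) and 3. Section C contains the proofs of the two main lemmas. Section D examines how sharp Theorem 2 is.

## A. Theorem 1: Tight Stretch

Translate so that $u=0$, and put $L=\|v\|$. Let cuts $(i,c)\in\{1,\dots,d\}\times\mathbb R$ arrive as a Poisson process, at rate one per unit of time and length. A cut *removes* $x$ if $c$ lies between $0$ and $x_i$. Let $S_t$ be the set of points not removed by time $t$, and put
$$P_t=P(S_t),\qquad \phi(t)=\phi_S(t)=\mathbb E P_t .$$

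A cut changes $S_t$ exactly when it falls inside a side of the bounding box of $S_t$. Such cuts arrive at rate $P_t$ and have the law in Definition 1. Hence the successive values of $S_t$ are distributed as the sets on the path from the root to $u$.

The function $\phi$ is nonincreasing, and $\phi_S(t)=\phi_{tS}(1)/t$. On each half-axis the cut nearest to $0$ is at an exponential distance of mean $1/t$. Therefore
$$\phi(t)\le\min\{P(S),\,2d/t\}.\tag{1}$$

**Lemma 1.** $\displaystyle \frac1e\int_0^{1/L}\phi(t)\,dt\le\operatorname{str}(u,v)\le2\int_0^{1/L}\phi(t)\,dt.$

**Proof:** While $v$ is present it is removed at rate $L$, and $d_T(u,v)$ is the value of $P_t$ just before its removal. Thus, for measurable $f\ge0$,
$$\mathbb E f(d_T(u,v))=L\int_0^\infty\mathbb E\big[f(P_t)\mathbf 1_{v\in S_t}\big]\,dt.\tag{2}$$
In particular $\operatorname{str}(u,v)=\int_0^\infty\mathbb E[P_t\mathbf 1_{v\in S_t}]\,dt$. This is Lemma 7 of Guha et al. (2016) in continuous time.

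For $t\le1/L$ the integrand is at most $\phi(t)$. For $t>1/L$, conditioning at time $1/L$ bounds it by $\phi(1/L)e^{-L(t-1/L)}$. This range contributes at most $\phi(1/L)/L\le\int_0^{1/L}\phi$.

For the lower bound, conditioning on $v\in S_t$ amounts to deleting the cuts that would remove $v$. That can only enlarge $S_t$, so the integrand is at least $e^{-Lt}\phi(t)$. □

The same integral is the expected number of cuts up to the separation of $u$ and $v$. Each cut removes a point, so $\operatorname{str}(u,v)\le n-1$. We will also use, for any $k>0$,
$$\int_0^1\min\{\Delta,k/t\}\,dt\le\int_0^1\frac{2\,dt}{1/\Delta+t/k}=2k\ln(1+\Delta/k).\tag{3}$$

### A.1. The Upper Bound

The following estimate is proved in Section C.1.

**Lemma 2.** *Let $0\in S$, and let $V\subseteq\mathbb R^d$ be a linear subspace of dimension $r$. Suppose each $x\in S$ has some $x'\in V$ with $|x_i-x'_i|\le\eta_i$ for all $i$. Put $\eta=\sum_i\eta_i$ and*
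$$N_t=\sum_{x\in S}t\|x\|\,e^{-t\|x\|/2}.$$
*Then*
$$\phi(t)\le\frac{10r}{t}\sqrt{\min\{r,\ \ln(e+N_t/r)\}}+6\sqrt r\,\eta .$$

The quantity $N_t$ is a soft count of the points at distance about $1/t$ from $u$. It satisfies
$$N_t\le n,\qquad\int_0^\infty N_t\,\frac{dt}t\le2n.\tag{4}$$

We now prove Theorem 2(i). Together with $\operatorname{str}(u,v)\le n-1$, its case $\eta=0$ is the upper bound in Theorem 1.

Scale so that $L=1$. After the translation by $u$, Lemma 2 applies with $\eta_i$ the sides of $B$. By Lemma 1 its last term adds at most $12\sqrt r\,\eta$ to the stretch. We omit that term below.

If $\kappa$ equals $d$ or $r^{3/2}$, then $\phi(t)\le\min\{\Delta,10\kappa/t\}$, and (3) gives the bound. If $\Delta\le e\kappa$, then $\operatorname{str}(u,v)\le\Delta=O(\kappa\ln(1+\Delta/\kappa))$.

In the remaining case,
$$\kappa=r\sqrt\mu,\qquad \mu=\ln\big(e+\tfrac n{rJ}\big)\ge1,\qquad H:=\ln(\Delta/\kappa)>1 .$$
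The times $t\le\kappa/\Delta$ contribute at most $\kappa$ to $\int_0^1\phi$. On $[\kappa/\Delta,1]$, the measure $dt/(tH)$ is a probability measure. Lemma 2, Jensen's inequality and (4) give
$$\int_{\kappa/\Delta}^1\phi(t)\,dt\le10rH\sqrt{\ln\big(e+\tfrac{2n}{rH}\big)} .$$
Now $J=\ln(e+e^H\sqrt\mu)\le H+\ln(2\sqrt\mu)\le2\mu H$. Hence
$$\ln\big(e+\tfrac{2n}{rH}\big)\le\ln(4\mu)+\mu\le3\mu .$$
The integral is therefore $O(\kappa H)$, and Lemma 1 completes the proof. □

### A.2. The Lower Bound

The hard instances are assembled from one building block, constructed in Section C.2.

**Lemma 3.** *There are constants $c_0>0$ and $C_0\ge2$ with the following property. For every integer $m\ge1$ and $D=\lfloor m^{3/2}\rfloor$, there is a set $G_m\subset[-1,1]^D$ that contains $0$, spans at most $m$ dimensions, has at most $e^{C_0m}$ nonzero points, and satisfies $\phi_{G_m}(1)\ge c_0D$. One may take $G_1=\{0,1\}$.*

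Place $b$ copies of $G_m$ on disjoint groups of coordinates. Take each copy at the scales $1,2,\dots,2^{h-1}$. Add a point $v$ with $\|v\|=1$ in the span of the first copy, and let $u=0$.

The resulting set $S$ uses $bD$ coordinates and spans at most $bm$ dimensions. It has $P(S)\le2^hbD$ and at most $2+bh(|G_m|-1)$ points. For $0\le j<h$ and $t\le2^{-j}$, the copies at scale $2^j$ give $\phi(t)\ge2^jc_0bD$. Integrating over the intervals $[2^{-j-1},2^{-j}]$ and applying Lemma 1,
$$\operatorname{str}(u,v)\ge\frac{c_0}{2e}\,bDh.\tag{5}$$

It remains to choose $m$, $b$ and $h$. Write $\Psi(z)=z\ln(1+\Delta/z)$. This function is increasing and at most $\Delta$. We may assume $n\ge3$ and $\Delta\ge2$, since otherwise the claimed order is constant and every stretch is at least one.

Put $\kappa'=\min\{\kappa,\Delta/2\}$. Then $\Psi(\kappa')\ge\Psi(\kappa)/2$, so it suffices to obtain stretch $\Omega(\min\{n,\Psi(\kappa')\})$. Let $\mu=(\kappa'/r)^2$.

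**(a) Suppose $\mu\le2C_0$.** Then $\Psi(\kappa')=O(\Psi(r))$. Take $m=1$ and
$$b=\min\{r,\ n-2,\ \lfloor\Delta/2\rfloor\},\qquad h=\min\big\{\lfloor(n-2)/b\rfloor,\ \lfloor\log_2(\Delta/b)\rfloor\big\}.$$
Both are at least one, and the instance respects the bounds $n,d,r,\Delta$.

- If $b=r$, then $bh=\Omega(\min\{n,\Psi(r)\})$.
- If $b=n-2$, then $bh\ge n/3$.
- If $b=\lfloor\Delta/2\rfloor$, then $bh\ge\Delta/4\ge\Psi(r)/4$.

In each case (5) gives the required bound.

**(b) Suppose $\mu>2C_0$.** The definition of $\kappa$ gives $\mu\le r$ and $\mu\le\ln(e+n/(rJ))$. Take
$$m=\lfloor\mu/(2C_0)\rfloor,\qquad b=\lfloor r/m\rfloor,\qquad h=\lfloor\log_2(\Delta/\kappa')\rfloor ,$$
all of which are at least one. Then $bm\le r$ and $bD\le r\sqrt m\le\kappa'\le d$. Also $2^hbD\le\Delta$.

Since $h\le2J$ and $\mu\ge4$, the number of points is at most
$$2+2rJe^{\mu/2}\le4rJe^{\mu/2}\le rJ(e^\mu-e)\le n .$$
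Finally $bD=\Omega(r\sqrt\mu)=\Omega(\kappa')$ and $h=\Omega(\ln(1+\Delta/\kappa'))$. So (5) gives stretch $\Omega(\Psi(\kappa'))$.

This completes the proof of Theorem 1. □

**Remark:** Taking $r=d$ gives $\Theta(\min\{n,\ d\ln(1+\Delta/d)\})$, the exact order when no affine structure is assumed.

## B. Theorems 2(ii) and 3: Doubling Dimension and Medians

We use the following theorem of Lewis (1978), here and in Section C.1.

**Lewis's theorem.** *For every $r$-dimensional subspace $V\subseteq\mathbb R^d$ there are a linear isomorphism $x\mapsto\hat x$ from $V$ to $\mathbb R^r$, weights $w_i\ge0$ and Euclidean unit vectors $\theta_i\in\mathbb R^r$ such that*
$$x_i=w_i\langle\theta_i,\hat x\rangle\quad(x\in V),\qquad\sum_iw_i\theta_i\theta_i^{\top}=I.\tag{6}$$

Taking traces gives $\sum_iw_i=r$. Moreover $|\hat x|_2^2=\sum_iw_i\langle\theta_i,\hat x\rangle^2\le|\hat x|_2\|x\|$. Hence $|x_i|\le w_i\|x\|$ for all $x\in V$.

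### B.1. Proof of Theorem 2(ii)

By Lemma 1 and (3), it suffices to show $\phi(t)=O(\kappa_\lambda/t)$. By scaling we may take $t=1$. If $\lambda>r$, Lemma 2 already gives this, so assume $\lambda\le r$.

Let $V\supseteq S$ be an $r$-dimensional subspace, and put $\delta=r^{-1/2}$. Choose a maximal $\delta$-separated set $Y\subseteq S$ containing $0$. Every $x\in S$ has a point $y\in Y$ with $\|x-y\|\le\delta$. Consequently $|x_i-y_i|\le\eta_i:=w_i\delta$, and $\eta=\sqrt r$.

Shrink each $y\in Y$ to the point $\tilde y$ with coordinates
$$\tilde y_i=\operatorname{sgn}(y_i)\,(|y_i|-\eta_i)_+ ,$$
and call the resulting set $\tilde Y$. The number $\tilde y_i$ lies between $0$ and $x_i$, within $2\eta_i$ of $x_i$. So $\tilde y$ survives whenever $x$ does, and
$$\phi_S(1)\le\phi_{\tilde Y}(1)+4\eta .$$

Lemma 2 applies to $\tilde Y$, and we bound its $N_1$. By repeated halving, a ball of radius $R\ge\delta$ contains at most $(4R/\delta)^\lambda$ points of $Y$. Thus, for each integer $q\ge0$, at most $(4(q+1)r)^\lambda$ points satisfy $q\sqrt r\le\|y\|<(q+1)\sqrt r$. These points have $\|\tilde y\|\ge q-1$.

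Using $ze^{-z/2}\le2e^{-z/4}$ and $(q+1)^\lambda\le(8\lambda)^\lambda e^{(q+1)/8}$, we get
$$N_1\le2\sum_{q\ge0}\big(4(q+1)r\big)^\lambda e^{-(q-1)/4}=O\big((32\lambda r)^\lambda\big).$$
Therefore $\ln(e+N_1/r)=O(\lambda\ln(er))$. Since also $\sqrt r\,\eta=r$, Lemma 2 gives $\phi_S(1)=O(\kappa_\lambda)$. □

### B.2. Proof of Theorem 3

By (1), (4) and Lemma 2, every subset of $S$ containing $0$ has $\phi(t)\le10\kappa_0/t$. Fix $a>0$. From any state, Markov's inequality shows that $P_t\le a$ after a further time $20\kappa_0/a$, with probability at least $1/2$. Restarting the argument at multiples of this time gives
$$\int_0^\infty\Pr[P_t>a]\,dt\le40\kappa_0/a .$$
Apply (2) with $f=\mathbf 1_{(a,\infty)}$ and $a=sL$ to obtain the tail bound.

For $s=160\kappa_0$, one tree fails on a given pair with probability at most $1/4$. By Hoeffding's inequality, at least half of $k\ge24\ln n$ trees fail with probability at most $e^{-k/8}\le n^{-3}$. A union bound over the pairs finishes the proof. □

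## C. Omitted Proofs

### C.1. Proof of Lemma 2

By scaling we may take $t=1$. The claim is then a consequence of the two inequalities
$$\phi(1)\le8r^{3/2}+6\sqrt r\,\eta,\qquad \phi(1)\le2r+8r\sqrt{\ln(1+N_1/r)}+6\sqrt r\,\eta.\tag{7}$$

**Proof:** Apply (6) to $V$. A coordinate with $w_i=0$ vanishes on $V$, so it contributes at most $2\eta_i$ to $P_1$. For the other coordinates put
$$y_i(x)=x_i/w_i,\qquad\varepsilon_i=\eta_i/w_i .$$
Then $|y_i(x)-\langle\theta_i,\widehat{x'}\rangle|\le\varepsilon_i$. Sums over $i$ and $l$ below run over these coordinates.

Write each cut present at time one as $c=\xi w_is$, with a sign $\xi=\pm1$ and a *level* $s>0$. For each pair $(i,\xi)$, the levels form a Poisson process of rate $w_i$, and these processes are independent. List the cuts as $(i_j,\xi_j,s_j)$ with $s_1<s_2<\cdots$. Every $x\in S_1$ satisfies
$$\xi_j\,y_{i_j}(x)\le s_j\quad\text{for all }j.\tag{8}$$

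**Step 1: a dual certificate.** Fix a unit vector $a\in\mathbb R^r$. We express it as a nonnegative combination of the normals in (8). Start from $\rho_0=a$ and set
$$\beta_j=\big(\xi_j\langle\theta_{i_j},\rho_{j-1}\rangle\big)_+,\qquad\rho_j=\rho_{j-1}-\beta_j\xi_j\theta_{i_j}.$$
Let $\rho(s)$ be the vector after all cuts of level at most $s$ have been processed.

For each $i$ with $\langle\theta_i,\rho\rangle\neq0$, exactly one sign produces a nonzero update. So $\rho(s)$ is a Markov process in $s$ that jumps from $\rho$ to $(I-\theta_i\theta_i^\top)\rho$ at rate $w_i$. This jump reduces $|\rho|_2^2$ by $\langle\theta_i,\rho\rangle^2$. By (6) we have $\frac{d}{ds}\mathbb E|\rho(s)|_2^2=-\mathbb E|\rho(s)|_2^2$, and therefore
$$\sum_iw_i\,\mathbb E\langle\theta_i,\rho(s)\rangle^2=\mathbb E|\rho(s)|_2^2=e^{-s}.\tag{9}$$
By Cauchy–Schwarz, $\sum_iw_i\,\mathbb E|\langle\theta_i,\rho(s)\rangle|\le\sqrt r\,e^{-s/2}$.

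The jump in direction $i$ has coefficient $\beta=|\langle\theta_i,\rho\rangle|$. Integrating against the jump rates gives
$$\mathbb E\sum_j\beta_j\le2\sqrt r,\qquad\mathbb E\sum_j\beta_js_j\le\sqrt r\int_0^\infty se^{-s/2}\,ds=4\sqrt r.\tag{10}$$
In the same way, the variable $W=\sum_j\beta_j^2e^{s_j/2}$ satisfies
$$\mathbb EW=\int_0^\infty e^{s/2}e^{-s}\,ds=2.\tag{11}$$
Since $|\rho(s)|_2$ is nonincreasing, (9) implies $\rho(s)\to0$ almost surely. Thus $a=\sum_j\beta_j\xi_j\theta_{i_j}$, and the series converges absolutely by (10).

Use this construction with $a=\pm\theta_l$, and put $R_{l,\pm}=\sum_j\beta_j\varepsilon_{i_j}$. For every $x\in S$,
$$\pm y_l(x)\le\varepsilon_l+\langle a,\widehat{x'}\rangle\le\varepsilon_l+R_{l,\pm}+\sum_j\beta_j\,\xi_j\,y_{i_j}(x).\tag{12}$$

**Step 2: the noise.** Take independent Poisson clocks of rates $w_i$. Let $\Pi_s$ be the ordered product of the projections $I-\theta_i\theta_i^\top$ at their rings up to $s$. Then $\rho(s)$ has the law of $\Pi_sa$.

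Transposing $\Pi_s$ reverses the order of the rings, which does not change its law. By (6) and (9),
$$\sum_lw_l\,\mathbb E\langle\theta_i,\Pi_s\theta_l\rangle^2=\mathbb E|\Pi_s^\top\theta_i|_2^2=e^{-s}.$$
Integrating against the jump rates and using Cauchy–Schwarz, we obtain, for either sign,
$$\sum_lw_l\,\mathbb ER_{l,\pm}=\int_0^\infty\sum_i\eta_i\sum_lw_l\,\mathbb E|\langle\theta_i,\Pi_s\theta_l\rangle|\,ds\le2\sqrt r\,\eta .$$

Side $l$ of the bounding box of $S_1$ has length
$$w_l\Big(\max_{x\in S_1}y_l(x)+\max_{x\in S_1}(-y_l(x))\Big).$$
So the terms $\varepsilon_l+R_{l,\pm}$ in (12), together with the coordinates of weight zero, contribute at most $(2+4\sqrt r)\eta\le6\sqrt r\,\eta$ to $\phi(1)$.

By (8), the last sum in (12) is at most $\sum_j\beta_js_j$ for $x\in S_1$. Now (10) gives the first inequality in (7).

**Step 3: surviving points have small energy.** Define
$$Q(x)=\sum_je^{-s_j/2}\big(\xi_j\,y_{i_j}(x)\big)_+^2 .$$
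By Cauchy–Schwarz, the last sum in (12) is at most $\sqrt{W\,Q(x)}$. We claim that every fixed $x\in S$ satisfies
$$\mathbb E\big[\mathbf 1_{x\in S_1}\,e^{Q(x)/8}\big]\le e^{-\|x\|/2}.\tag{13}$$

Abbreviate $y_i=y_i(x)$. The point $x$ survives with probability $e^{-\|x\|}$. On this event, the cuts contributing to $Q(x)$ have the sign of $y_i$ and level $s\ge|y_i|$. These cuts are independent of the survival event. The exponential formula for Poisson processes shows that the left side of (13) equals
$$\exp\Big(-\|x\|+\sum_iw_i\int_{|y_i|}^\infty\big(e^{y_i^2e^{-s/2}/8}-1\big)\,ds\Big).$$
For $s\ge|y_i|$ we have $y_i^2e^{-s/2}/8\le2/e^2<1$. Since $e^z-1\le2z$ on $[0,1]$, the integral is at most
$$\tfrac12\,y_i^2e^{-|y_i|/2}\le\tfrac12|y_i| .$$
As $\sum_iw_i|y_i|\le\|x\|$, this proves (13).

**Step 4: a union bound for each coordinate.** Let
$$A_l=\{x\in S:|y_l(x)|\ge1\},\qquad n_l=\sum_{x\in A_l}e^{-\|x\|/2}.$$
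For a fixed $x$, the coordinates $l$ with $x\in A_l$ have total weight at most $\sum_lw_l|y_l(x)|\le\|x\|$. Hence
$$\sum_lw_ln_l\le N_1.\tag{14}$$

Let $Q_l$ be the maximum of $Q$ over $A_l\cap S_1$, or zero if that set is empty. By (13) we have $\mathbb Ee^{Q_l/8}\le1+n_l$. Jensen's inequality gives $\mathbb EQ_l\le8\ln(1+n_l)$.

Points outside $A_l$ have $|y_l(x)|<1$. So (12) implies
$$\max_{x\in S_1}\big(\pm y_l(x)\big)\le1+\varepsilon_l+R_{l,\pm}+\sqrt{WQ_l}\,,$$
where $W$ belongs to the certificate for $\pm\theta_l$. By (11) and Cauchy–Schwarz, which needs no independence,
$$\mathbb E\sqrt{WQ_l}\le4\sqrt{\ln(1+n_l)} .$$
Multiply by $w_l$ and sum over $l$ and both signs. With Step 2 this gives
$$\phi(1)\le2r+8\sum_lw_l\sqrt{\ln(1+n_l)}+6\sqrt r\,\eta .$$
The function $z\mapsto\sqrt{\ln(1+z)}$ is concave and increasing, and $\sum_lw_l=r$. So (14) yields the second inequality in (7). □

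**Remark:** A direct union bound shows that the survivors lie within distance $O(\log n/t)$ of $u$. Combined with $P(S_t)\le r\operatorname{diam}(S_t)$, this gives only $\phi(t)=O(r\log n/t)$. The square root is gained because the union bound in Step 4 is applied to a quadratic quantity.

### C.2. Proof of Lemma 3

We must find $e^{O(m)}$ points of $[-1,1]^D$, spanning at most $m$ dimensions, with $\phi(1)=\Omega(D)$. Let $U$ be the Euclidean unit ball in $\mathbb R^m$. We use two classical inequalities.

- **Khatri (1967), Šidák (1967).** If $\gamma$ is a centered Gaussian measure, $K$ is a symmetric convex set and $\Sigma$ is a symmetric slab, then $\gamma(K\cap\Sigma)\ge\gamma(K)\gamma(\Sigma)$.
- **Urysohn (see Schneider, 2014).** If $K\subset\mathbb R^m$ is a convex body and $g$ is a uniform unit vector, then $\mathbb E\max_{x\in K}\langle g,x\rangle\ge(\operatorname{vol}K/\operatorname{vol}U)^{1/m}$.

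**Proof:** For $m=1$, the set $\{0,1\}$ has $\phi(1)=1/e$. Let $m\ge2$. Independently choose uniform unit vectors $g_1,\dots,g_D$ and uniform points $X_1,\dots,X_M\in U$, with $M$ fixed below. Set
$$G=\{0\}\cup\big\{(\langle g_j,X_k\rangle)_{j\le D}:k\le M\big\}\subset[-1,1]^D .$$
This set spans at most $m$ dimensions.

Fix a coordinate $i$. For $j\ne i$, let $z_j$ be the distance from $0$ to the nearest cut in coordinate $j$ at time one. It is exponential with rate $2$. Define
$$K=\{x\in U:|\langle g_j,x\rangle|\le z_j\text{ for all }j\ne i\}.$$

*The body $K$ is large.* Let $\gamma$ be the Gaussian measure $N(0,I/(2m))$. Markov's inequality gives $\gamma(U)\ge1/2$. Put $f(s)=-\ln\Pr[|Z|\le s]$ for a standard normal $Z$, and note that $c_1=\int_0^\infty f$ is finite.

The density of $z_j$ is at most $2$. The Khatri–Šidák inequality therefore gives
$$\mathbb E\ln\frac1{\gamma(K)}\le\ln2+\sum_{j\ne i}\mathbb Ef\big(z_j\sqrt{2m}\big)\le\ln2+\frac{2c_1D}{\sqrt{2m}}\le(1+2c_1)m .$$
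With probability at least $1/2$ we thus have $\gamma(K)\ge e^{-2(1+2c_1)m}$.

The density of $\gamma$ is at most $(m/\pi)^{m/2}$, and $\operatorname{vol}U\le(2\pi e/m)^{m/2}$. On the event just described,
$$\operatorname{vol}K\ge\alpha^m\operatorname{vol}U,\qquad\text{where }\ \alpha=e^{-2(1+2c_1)}/\sqrt{2e}.$$
Condition on such a $K$.

*A large part of $K$ reaches far in direction $g_i$.* The vector $g_i$ is independent of $K$. By Urysohn's inequality, $\max_{x\in K}\langle g_i,x\rangle$ has mean at least $\alpha$, and it is at most one. So with probability at least $\alpha/2$ there is $p\in K$ with $\langle g_i,p\rangle\ge\alpha/2$. In that case consider
$$K'=\tfrac12p+\tfrac12\{x\in K:\langle g_i,x\rangle\ge0\}.$$
By convexity $K'\subseteq K$, and $\langle g_i,x\rangle\ge\alpha/4$ on $K'$. By the symmetry of $K$, we have $\operatorname{vol}K'\ge\frac12(\alpha/2)^m\operatorname{vol}U$.

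*Some sample point lands there and survives.* Take $M=\lceil2(2/\alpha)^m\rceil$. Then $M\le e^{C_0m}$ for a suitable constant $C_0\ge2$. With probability at least $1/2$, some $X_k$ lies in $K'$. Independently, with probability $1/e$, coordinate $i$ has no cut in $[0,1]$. The image of $X_k$ then almost surely survives, and side $i$ has length at least $\alpha/4$.

The expected length of side $i$, over both $G$ and the cuts, is therefore at least
$$\frac12\cdot\frac\alpha2\cdot\frac12\cdot\frac1e\cdot\frac\alpha4=\frac{\alpha^2}{32e}=:c_0 .$$
Summing over $i$ gives $\mathbb E\,\phi_G(1)\ge c_0D$. Some realization of $G$ attains this value, and we take it as $G_m$. □

## D. Noise and Doubling Dimension

The factor $\sqrt r$ in Theorem 2(i) cannot be replaced by $o(\sqrt r)$. To see this we use the incoherent vectors of DeVore (2007).

Let $q\ge5$ be prime, and put $r=q^2$ and $d=q^4$. To each polynomial of degree at most three over $\mathbb F_q$, associate the indicator of its graph, normalized to a Euclidean unit vector in $\mathbb R^r$. The Gram matrix of these $d$ vectors has rank at most $r$, ones on the diagonal, and all other entries in $[0,3/q]$.

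It follows that $S=\{0,e_1,\dots,e_d\}$ lies in $F+[-3/q,0]^d$, where $F$ is an $r$-dimensional subspace containing the columns of the Gram matrix. Here $\eta=3d/q$, so $\sqrt r\,\eta=3d$.

The cuts on the path to $0$ remove the points $e_i$ in a uniformly random order. Hence $\operatorname{str}(0,e_1)=(d+1)/2$. The first term in Theorem 2(i) is only $O(r^{3/2}\log r)=o(d)$, so the noise term must account for this stretch.

Theorem 2(ii) is nearly sharp when $C\ln(er)\le\lambda\le r$ for a large constant $C$, and $n$ and $d$ are unrestricted. The instance of Section A.2 lies on at most $be^{C_0m}+1$ lines. A ball meets each line in a set that four balls of half the radius can cover. So the doubling dimension is at most $\log_2(4be^{C_0m}+4)$.

Take $m$ to be a small constant multiple of $\lambda$, and $b=\lfloor r/m\rfloor$. The doubling dimension is then at most $\lambda$, and (5) gives stretch $\Omega(r\sqrt\lambda\,h)$ with $\Delta=2^hr\sqrt\lambda$. This matches Theorem 2(ii) up to a factor $O(\sqrt{\ln(er)})$. We do not know whether that factor can be removed, nor the correct order for smaller $\lambda$.
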